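# THE PRICE OF AN UNBOUNDED HYPOTHESIS SPACE: SHARP GENERALIZATION BOUNDS FOR GAUSSIAN MEAN ESTIMATION UNDER ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent bound based on the data processing inequality (DPI) holds over an unbounded hypothesis space and charges $\sqrt{d\log W/n}$ for hypotheses of length $W$. We determine how much of this charge is necessary in Gaussian mean estimation when the loss is an arbitrary 1-Lipschitz norm. Take unit noise and let $\Lambda=3+\min\{n,\log(1+W)\}$. In fixed dimension $d$, the worst-case expected generalization gap has order $n^{-1/2}$ for $d\le5$, $\sqrt{\log\Lambda/n}$ for $d=6$, and $\Lambda^{1/2-2/(d-2)}/\sqrt n$ for $d\ge7$. In each dimension, one norm attains this order for all $n$ and $W$. For convex Lipschitz location losses, the same transition occurs one dimension earlier. When $d$ may grow, with $W\ge d^2$ and $n\ge d\log W$, the DPI charge is optimal up to a constant exactly when $\log W$ is polynomially bounded in $d$.

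## 1 INTRODUCTION

A worst-case generalization bound compares the population risk $L(w)=\mathbb E\,\ell(w,Z)$ with the empirical risk $\hat L(S,w)=\frac1n\sum_i\ell(w,Z_i)$ for all hypotheses at once. If $w$ ranges over all of $\mathbb R^d$, such a bound usually grows with the Euclidean length $|w|$.

Anonymous (2027) used the DPI to make this growth logarithmic. Suppose the loss is 1-Lipschitz in $w$ and $\sigma$-sub-Gaussian. Their Theorem 1 states that, with probability at least $1-\delta$, for all $w$ and all $\gamma\ge1$,

$$|L(w)-\hat L(S,w)|\le\sqrt{\frac{2\sigma^2\big[d\log(\overline W\sqrt{\gamma n}+1)+\log(4\overline W^2/\delta)\big]}{n}}+\frac{2}{\sqrt{\gamma n}},\tag{1}$$

where $\overline W=\max\{\lceil|w|\rceil,1\}$. Their first application is planar Gaussian mean estimation with loss $|w-z|$, and they ask whether optimal rates can be reached.

We keep the Gaussian data and allow any dimension and any norm. Far from the origin, the Euclidean norm is almost linear on the scale of the noise, so distant hypotheses add little complexity. A general norm can keep showing new shapes at every distance. We determine how many shapes it can show and what they cost.

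We prove three results:

- **An upper bound.** For Gaussian data in fixed dimension, and 1-Lipschitz norm or convex location losses, the logarithms in (1) can be replaced by a term of smaller order. For norms in dimension at most five, they disappear.
- **A matching lower bound.** In each dimension, a single loss attains the upper bound for all sample sizes and radii, up to a constant depending on $d$.
- **The range in which (1) is sharp.** For unit noise, $W\ge d^2$ and $n\ge d\log W$, the term $\sqrt{d\log W/n}$ is attained by a norm when $\log W\le d^{O(1)}$. It is loose for every 1-Lipschitz location loss when $\log W=d^{\omega(1)}$.

### 1.1 Related Works

Two standard arguments apply to our setting. Chaining in parameter space (Dudley, 2014) removes $\log n$ from (1) but keeps $\sqrt{\log W}$. Alternatively, one can regard each loss as an arbitrary convex function of $z$ and use the entropy bound of Bronshtein (1976); see also Guntuboyina & Sen (2013). This removes $W$ and gives the rates $n^{-1/2}$ for $d\le3$, $n^{-1/2}\log n$ for $d=4$, and $n^{-2/d}$ for $d\ge5$, familiar from empirical optimal transport (Manole & Niles-Weed, 2024). We show that the translates of one norm have the complexity of convex functions of only $d-2$ variables.

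Particular norms are much better behaved than the worst case. For semialgebraic norms, VC theory gives the rate $n^{-1/2}$ with a constant depending on the norm. Carmel et al. (2026) study sampling guarantees for the Euclidean median.

The limits of distant translates of a norm are its horofunctions. Walsh (2007) described those that arise along almost-geodesics. He showed that others exist exactly when the extreme sets of the dual ball do not form a closed family. Our hard norms also use accumulating faces of the dual ball, and our Proposition 1 gives quantitative control of the translates.

We borrow several devices. Taking a maximum over well-separated directions is standard in lower bounds for convex learning (Feldman, 2016). Lemma 4 adapts the stopped dyadic construction of Ajtai, Komlós & Tusnády (1984) from gradients to Hessians. Lemma 2 combines the envelope of Moreau (1965) with the ellipsoid method for matchings (Talagrand, 2014).

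## 2 MAIN RESULTS

**Assumption 1.** *(Gaussian Location Model). The sample is i.i.d. from $\mathcal N(\mu,\sigma^2I_d)$, and $\ell(w,z)=\phi(w-z)$, where $\phi:\mathbb R^d\to\mathbb R$ is 1-Lipschitz for the Euclidean norm.*

By Gaussian concentration, this implies the hypotheses of (1).

**Assumption 2.** *(Loss Family). Either (N) $\phi$ is a norm, and $k:=\max\{d-2,1\}$, or (C) $\phi$ is convex, and $k:=\max\{d-1,1\}$.*

For $W\in[0,\infty]$, define

$$\Lambda(W):=3+\min\{n,\log(1+W/\sigma)\},\qquad \Psi_k(\Lambda):=\begin{cases}1,&k\le3,\\ \sqrt{\log\Lambda},&k=4,\\ \Lambda^{1/2-2/k},&k\ge5.\end{cases}$$

The two-sided and one-sided worst-case gaps are

$$\Gamma(W):=\sup_{|w|\le W}|L(w)-\hat L(S,w)|,\qquad \Gamma^+(W):=\sup_{|w|\le W}\big(L(w)-\hat L(S,w)\big)_+.$$

**Theorem 1.** *(Upper Bound). Under Assumptions 1 and 2, there is $C_d$, depending only on $d$, such that $\mathbb E\,\Gamma(W)\le C_d\,\sigma\Psi_k(\Lambda(W))/\sqrt n$ for all $n$ and $W$. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$, every $w\in\mathbb R^d$ satisfies*

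$$|L(w)-\hat L(S,w)|\le\frac{\sigma}{\sqrt n}\Big(C_d\,\Psi_k\big(\Lambda(|w|)\big)+\sqrt{2\log(1/\delta)}\Big).$$

**Theorem 2.** *(Matching Lower Bound). Fix $d\ge1$, $\sigma>0$, $\mu=0$ and either family in Assumption 2. There is one 1-Lipschitz $\phi$ in that family such that, under Assumption 1, for all $n\ge1$ and $W\in[0,\infty]$,*

$$\mathbb E\,\Gamma^+(W)\ge c_d\,\frac{\sigma\,\Psi_k(\Lambda(W))}{\sqrt n},$$

*where $c_d>0$ depends only on $d$. In case (N), one can require $|z|/4\le\phi(z)\le|z|$.*

**Remark 1.** For $\sigma=1$ and large $W$ and $n$, the two theorems give these worst-case orders.

| Norm losses | Convex losses | $\log W\le n$ | $W=\infty$ |
|---|---|---|---|
| $d\le5$ | $d\le4$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=6$ | $d=5$ | $\sqrt{\log\log W/n}$ | $\sqrt{\log n/n}$ |
| $d\ge7$ | $d\ge6$ | $(\log W)^{1/2-2/k}\,n^{-1/2}$ | $n^{-2/k}$ |

The constants in the next theorem do not depend on $d$.

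**Theorem 3.** *(When the DPI Term Is Optimal). Under Assumption 1, let $\sigma=1$, $\mu=0$, $d\ge2$, $W\ge d^2$ and $n\ge d\log W$.*

*(a) For every $a\ge1$ there is $c_a>0$ with the following property. If $\log W\le d^a$, then some 1-Lipschitz norm, depending on $a$, $d$ and $W$, has*
$$\mathbb E\,\Gamma^+(W)\ge c_a\sqrt{d\log W/n}.$$

*(b) For every $\eta>0$ there is $a$ with the following property. If $\log W\ge d^a$, then every 1-Lipschitz $\phi$ has*
$$\mathbb E\,\Gamma(W)\le\eta\sqrt{d\log W/n}.$$

Section 3 outlines the arguments, and Appendix A contains the full proofs.

### 2.1 Discussion

The lower bounds also constrain high-probability guarantees. By Gaussian concentration, $\Gamma^+(W)\ge\mathbb E\,\Gamma^+(W)-\sigma t/\sqrt n$ with probability at least $1-e^{-t^2/2}$.

In the range of Theorem 3(a), suppose also that $n\le W$ and that $\delta$ is fixed. With $\gamma=1$, the whole right side of (1) is then $O(\sqrt{d\log W/n})$ for $|w|\le W$. So in high dimension, (1) cannot be improved by more than a constant factor, even for Gaussian data and norm losses.

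In fixed dimension, (1) is loose by an unbounded factor as $n$ or $W$ grows. Still, a bound for all norms can have the rate $n^{-1/2}$ and be independent of $|w|$ only if $d\le5$.

## 3 THE GEOMETRIC ARGUMENT AND COMPARISON WITH OTHER BOUNDS

### 3.1 Proof sketch

Look at a convex function through a window of any position and size, and consider the subgradients visible there. If they lie in a thin slab, the function is nearly affine in one direction, so one variable drops out.

Otherwise their convex hull contains a ball around a point $y$ of a fixed net. This forces the window to lie near a fixed point at which $y$ is a subgradient. Views from a fixed point are monotone in the window size, so polynomially many functions approximate all of them (Lemma 1). For a norm, homogeneity removes a second variable (Proposition 1).

For the lower bounds, we use the removed variables as an address. A sequence of convex functions of $k$ variables is stored in one norm on $\mathbb R^{k+2}$, with the $j$th function visible at distance $j^6$. A ball of radius $W$ then contains $W^{\Omega(1)}$ freely chosen functions.

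### 3.2 Comparison with the DPI-based proof

The DPI proof pays for the ratio between the volume of the hypothesis ball and that of a small ball. In effect, it treats the $W^d$ unit cells as independent chances to overfit.

In high dimension there are enough nearly uncorrelated convex functions to make this count accurate on the logarithmic scale. In fixed dimension the supply runs out, and additional cells can differ only in ever finer detail. This is why the exponent of $\log W$ falls below $1/2$.

## 4 EXAMPLES

Let $\mathcal C_m$ be the set of convex 1-Lipschitz functions on $\mathbb R^m$ that vanish at $0$. For $f\in\mathcal C_m$, the conjugate $f^*(y)=\sup_x(\langle y,x\rangle-f(x))$ is nonnegative, and it is finite only if $|y|\le1$.

### 4.1 Example 1: Planar mean estimation

In the planar example of Anonymous (2027), Theorem 1 gives $\sigma(C+\sqrt{2\log(1/\delta)})/\sqrt n$ on all of $\mathbb R^2$. The same absolute constant works for every convex 1-Lipschitz $\phi$.

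### 4.2 Example 2: A norm that stores convex functions

Take finitely or countably many functions $f_j\in\mathcal C_m$, radii $T_j>0$ and unit vectors $v_j\in\mathbb R^q$. Suppose that $|\langle v_i,v_j\rangle|\le1-\Delta_j$ for all $i\ne j$, with $\Delta_j\in(0,1]$. For $z=(x,\xi)\in\mathbb R^m\times\mathbb R^q$, set

$$2\phi(z):=\max\Big\{\frac{|z|}2,\ \sup_j\ \sup_{y:\,f_j^*(y)\le T_j}\Big|\langle y,x\rangle+\Big(1-\frac{f_j^*(y)}{T_j}\Big)\langle v_j,\xi\rangle\Big|\Big\}.\tag{2}$$

Each linear functional here has length at most $\sqrt2$. Hence $\phi$ is a norm with $|z|/4\le\phi(z)\le|z|$. The address of $f_j$ is $w_j:=(0,T_jv_j)$.

### 4.3 Example 3: A convex loss with one address variable

Without homogeneity, $q=1$ suffices. Set

$$2\phi(x,\xi):=\sup_{j\ge1}\big\{f_j(x)-j^3-\xi/j^3\big\},\qquad w_j:=(0,j^6).\tag{3}$$

This $\phi$ is finite, convex and 1-Lipschitz.

## 5 LIMITATION AND FUTURE WORK

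We have not tracked $C_d$, so (1) may be numerically smaller at moderate $n$ and $W$. The hard norms are specially constructed, and their bad hypotheses lie far from the mean. Our lower bounds therefore concern uniform guarantees such as (1), and say nothing against the sample mean. Two questions remain open: the exact order jointly in $d$ and $W$ beyond the range of Theorem 3(a), and the rate for a given norm.

## 6 AI USE STATEMENT

An AI system derived the results and wrote the text. The proofs have not been machine-checked.

## 7 REPRODUCIBILITY STATEMENT

There are no experiments. The main external results used are stated in Appendix A.1.

## APPENDIX

## A PROOFS

### A.1 Preliminary Definitions and Auxiliary Results

Replacing $\phi$ by $\phi(\sigma\,\cdot)/\sigma$ preserves both families, so we take $\sigma=1$. Write $Z_i=\mu-G_i$ with $G_i$ standard Gaussian. Let $P$ be the standard Gaussian law and $P_n$ the empirical law of the $G_i$. With $\phi_w(z):=\phi(w+z)-\phi(w)$, we have

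$$L(w)-\hat L(S,w)=(P-P_n)\phi_{w-\mu}.$$

Let $B$ be the Euclidean unit ball. The norm $\|\cdot\|_\infty$ and the covering numbers $\mathcal N(\cdot,\epsilon)$ refer to the supremum over $B$. For i.i.d. points $X_i\in B$ and independent random signs $\varepsilon_i$, put

$$\mathfrak R(\mathcal G):=\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|.$$

Constants $c,C$ may depend on the dimension, except in Lemmas 5 and 6 and in Appendix A.4. We use four published tools. The constants in (T2) and (T3) are absolute.

- **(T1)** (Bronshtein, 1976). $\log\mathcal N(\mathcal C_m,\epsilon)\le C_m\epsilon^{-m/2}$.
- **(T2)** (Dudley, 2014). If all $f\in\mathcal G$ satisfy $\|f\|_\infty\le b$, then $\mathfrak R(\mathcal G)\le C\sqrt n\int_0^b\sqrt{\log(2\mathcal N(\mathcal G,s))}\,ds$. The same holds on any sample space, with its supremum norm.
- **(T3)** (Talagrand, 2014, Chapter 2). Let $\gamma_1,\gamma_2$ be the generic chaining functionals, which are monotone and homogeneous in the metric. For finite $\mathcal G\ni0$,
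$$\mathfrak R(\mathcal G)\le C\sqrt n\,\gamma_2(\mathcal G,L^2(P_X))+C\gamma_1(\mathcal G,\|\cdot\|_\infty),$$
and $\gamma_1(\mathcal G,\|\cdot\|_\infty)\le C\int_0^\infty\log\mathcal N(\mathcal G,s)\,ds$. For a finite subset of a Hilbert space, $\gamma_2$ is at most $C$ times the Gaussian width.
- **(T4)** (Boucheron et al., 2013, Chapter 5). If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}$ for all real $t$.

For $f\in\mathcal C_m$ and $\lambda>0$, comparing both terms with $\lambda f(x)$ gives

$$|\lambda f(x/\lambda)-f(x)|\le2|\lambda-1|\,|x|.\tag{4}$$

**Definition 1.** *A zoom of $g:\mathbb R^m\to\mathbb R$ is a function $g_{u,r}(x):=(g(u+rx)-g(u))/r$, where $u\in\mathbb R^m$ and $r>0$.*

**Lemma 1.** *(Zooms of One Convex Function). Let $g:\mathbb R^m\to\mathbb R$ be convex and 1-Lipschitz, and let $0<\epsilon\le1/2$. There is $\mathcal E\subset\mathcal C_m$ with $|\mathcal E|\le\epsilon^{-C}$ such that each zoom $h$ of $g$ is within $\epsilon$, on $B$, either of a member of $\mathcal E$ or of a function*

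$$x\mapsto\alpha\langle e,x\rangle+h(x-\langle e,x\rangle e),\qquad|e|=1,\ |\alpha|\le1.$$

*Proof.* Let $h=g_{u,r}$. Let $K\subseteq B$ be the convex hull of all subgradients of $h$ at points of $B$; it is compact. If $y\in\partial h(x_0)$ and $x_0\in B$, then $h(x)\ge h(x_0)+\langle y,x-x_0\rangle\ge\langle y,x\rangle-2$. Hence

$$h(x)\ge\langle y,x\rangle-2\qquad\text{for all }y\in K,\ x\in\mathbb R^m.\tag{5}$$

Suppose that $K$ has width at most $\epsilon$ in some direction $e$. Take $\alpha=\langle y,e\rangle$ for any $y\in K$. For $x\in B$, the segment from $x-\langle e,x\rangle e$ to $x$ lies in $B$. Integrating the derivative of $h$ along it gives the second alternative.

Otherwise, John's ellipsoid theorem shows that $K$ contains a ball of radius $2\rho$, where $\rho:=\epsilon/(4m)$. Fix in advance a $\rho$-net $Y$ of $B$. Then $y+\rho B\subseteq K$ for some $y\in Y$, and (5) gives

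$$h(x)-\langle y,x\rangle\ge\rho|x|-2.$$

The left side vanishes at $0$. It therefore attains its minimum, and all its minimizers satisfy $|x|\le2/\rho$. Equivalently, $g-\langle y,\cdot\rangle$ attains its minimum, and all its minimizers are within $2r/\rho$ of $u$. Fix one minimizer $u_y$, depending only on $g$ and $y$. Writing $H_r:=g_{u_y,r}$, we obtain

$$h(x)=H_r(b+x)-H_r(b)\qquad\text{for some }|b|\le2/\rho.$$

It remains to discretize $r$ and $b$. Let $R=1+2/\rho$ and let $X$ be an $\epsilon/8$-net of $RB$. By convexity, $H_r(x)$ is nondecreasing in $r$ for each $x$. The sum $s(r)=\sum_{x\in X}H_r(x)$ lies in an interval of length $2R|X|$. If $|s(r)-s(r')|\le\epsilon/8$, monotonicity gives $|H_r-H_{r'}|\le\epsilon/8$ on $X$, and hence $|H_r-H_{r'}|\le3\epsilon/8$ on $RB$.

So $r$ can be replaced by one of at most $1+16R|X|/\epsilon$ values, changing $h$ by at most $3\epsilon/4$ on $B$. Rounding $b$ to an $\epsilon/8$-net costs a further $\epsilon/4$. The number of resulting triples $(y,r,b)$ is at most $\epsilon^{-C}$. □

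Put $D:=1+\sqrt d$. Let $\mathcal T$ consist of the functions $z\mapsto\langle a,z\rangle+Df(Az)$, where $|a|\le2D$, $f\in\mathcal C_k$, and $A\in\mathbb R^{k\times d}$ has orthonormal rows.

**Proposition 1.** *(Structure of the Translates). Let $\phi$ be 1-Lipschitz and satisfy Assumption 2, and let $\mathcal F:=\{\phi_w:w\in\mathbb R^d\}$. For $0<\epsilon\le1/2$, there is a set $\mathcal E_\epsilon$ of at most $\epsilon^{-C}$ functions, bounded by $C$ on $B$, such that each member of $\mathcal F$ is within $\epsilon$ of $\mathcal E_\epsilon\cup\mathcal T$. Consequently,*

$$\log\mathcal N(\mathcal F,\epsilon)\le C\epsilon^{-k/2}.\tag{6}$$

*Proof.* Any linear map of rank at most $k$ and norm at most 1 factors as a contraction composed with a matrix $A$ as above. In case (C), the first claim is therefore Lemma 1 with $g=\phi$. This also covers (N) when $d\le2$.

Now let $\phi$ be a norm and $d\ge3$. The map $w\mapsto\phi_w$ is 2-Lipschitz into the supremum norm. So $\epsilon^{-C}$ functions suffice for all $w$ with $\max_i|w_i|\le4D/\epsilon$.

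For any other $w$, one of $2d$ signed permutations of the coordinates gives $w=t(1,u)$ with $t>4D/\epsilon$ and $|u|\le\sqrt d$. Put $g=\phi(1,\cdot)$. For $z=(z_1,z')\in B$, put $\zeta=z'-z_1u$ and $\lambda=1+z_1/t$. Then $|\zeta|\le D|z|$, and homogeneity gives

$$\phi_w(z)=z_1g(u)+\lambda\,g_{u,1/t}(\zeta/\lambda).$$

By (4), this is within $2D/t\le\epsilon/2$ of

$$z_1g(u)+g_{u,1/t}(\zeta)=z_1g(u)+D\,g_{u,D/t}(\zeta/D).$$

Apply Lemma 1 to $g$ in dimension $d-1$, with accuracy $\epsilon/(4D)$. Its second alternative produces a member of $\mathcal T$, because the nonlinear part depends on a linear image of $z$ of rank at most $d-2$. Its first alternative produces $z_1g(u)+Dh(\zeta/D)$ with $h\in\mathcal E$. This expression is 2-Lipschitz in $u$, so rounding $u$ to an $\epsilon/8$-net leaves $\epsilon^{-C}$ functions. The total error is at most $\epsilon$.

Finally, (6) follows from (T1) and nets for $a$ and $A$. □

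At $k=4$, the entropy integral for (6) would give $\log\Lambda$ instead of $\sqrt{\log\Lambda}$. The next lemma avoids this loss.

**Lemma 2.** *Let $X\in B\subset\mathbb R^4$ have density at most $\kappa$. If $\mathcal G\subset\mathcal C_4$ and $\log|\mathcal G|\le N$ with $N\ge3$, then $\mathfrak R(\mathcal G)\le C(\sqrt{\kappa n\log N}+\sqrt N)$.*

*Proof.* We may add $0$ to $\mathcal G$. The Moreau envelope $\tilde f(u)=\min_x\{f(x)+|u-x|^2/2\}$ satisfies $|\tilde f(0)|\le1/2$ and $|\nabla\tilde f|\le1$, and $\nabla\tilde f$ is 1-Lipschitz.

If $f$ is differentiable at $x$, the minimum for $u=x+\nabla f(x)$ is attained at $x$. Thus, for $f,g\in\mathcal G$,

$$f(x)-g(x)\le(\tilde f-\tilde g)(x+\nabla f(x)).$$

The map $x\mapsto x+\nabla f(x)$ has a 1-Lipschitz inverse, the proximal map. So $X+\nabla f(X)\in2B$ also has density at most $\kappa$. Squaring positive parts, and then exchanging $f$ and $g$, gives

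$$\mathbb E(f-g)^2(X)\le2\kappa\int_{2B}(\tilde f-\tilde g)^2.\tag{7}$$

Fix a smooth cutoff $\chi$ that equals 1 on $2B$ and is supported in $(-\pi,\pi)^4$. The functions $\chi\tilde f$ lie in a fixed ball of the Sobolev space $H^2$ of the torus. We bound their Gaussian width in $L^2$. By Cauchy–Schwarz, frequencies $|\omega|\le N$ contribute at most

$$C\Big(\sum_{\omega\in\mathbb Z^4,\,|\omega|\le N}(1+|\omega|)^{-4}\Big)^{1/2}\le C\sqrt{\log N}.$$

The remaining part of each function has $L^2$ norm at most $CN^{-2}$, so these parts contribute at most $CN^{-2}\sqrt N$.

By (7) and (T3), $\gamma_2(\mathcal G,L^2(P_X))\le C\sqrt{\kappa\log N}$. By (T1), $\gamma_1(\mathcal G,\|\cdot\|_\infty)\le C\int_0^1\min\{s^{-2},N\}\,ds\le C\sqrt N$. Now apply (T3). □

**Proposition 2.** *Let $\phi$ be as in Proposition 1, and let $\mathcal F_W$ consist of the $\phi_w$ with $w$ in some ball of radius $W\le\infty$. If $X\in B$ has density at most $\kappa$, then $\mathfrak R(\mathcal F_W)\le C\sqrt{\kappa n}\,\Psi_k(\Lambda(W))$.*

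*Proof.* Note that $\kappa\ge1/\mathrm{vol}(B)$. Write $\Lambda=\Lambda(W)$ and $\epsilon=\Lambda^{-2/k}/2$. By (6), there is an $\epsilon$-net $\mathcal H\subseteq\mathcal F_W$ with $\log|\mathcal H|\le C\Lambda$.

Consider the differences between members of $\mathcal F_W$ and their nearest net points. Trivially, they contribute at most $n\epsilon$. We also have $\log\mathcal N(\mathcal F_W,s)\le d\log(1+4W/s)$, so (T2) bounds their contribution by

$$C\epsilon\sqrt{n\big(\log(1+W)+\log(2/\epsilon)\big)}.$$

The smaller of these two bounds is at most $C\epsilon\sqrt{n\Lambda}\le C\sqrt n\,\Psi_k(\Lambda)$.

If $k\ne4$, then (T2) and (6) finish the proof:

$$\mathfrak R(\mathcal H)\le C\sqrt n\int_0^1\max\{s,\epsilon\}^{-k/4}\,ds\le C\sqrt n\,\Psi_k(\Lambda).$$

Let $k=4$. Replace each member of $\mathcal H$ by its approximant from Proposition 1. Round each matrix $A$ to an $\epsilon$-net $\mathcal A$ of the matrices with orthonormal rows, where $\log|\mathcal A|\le C\log\Lambda$. By (T2), these replacements cost at most $C\epsilon\sqrt{n\Lambda}\le C\sqrt n$. The set $\mathcal E_\epsilon$ costs at most $C\sqrt{n\log\Lambda}$, and the linear parts cost at most $C\sqrt n$.

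What remains is $D\,\mathbb E\max_{A\in\mathcal A}U_A$, where

$$U_A=\max_{f\in\mathcal G_A}\Big|\sum_i\varepsilon_if(AX_i)\Big|,\qquad\mathcal G_A\subset\mathcal C_4,\quad\log|\mathcal G_A|\le C\Lambda.$$

The density of $AX$ is at most $C\kappa$, and $\Lambda\le4n$. So Lemma 2 gives $\mathbb EU_A\le C\sqrt{\kappa n\log\Lambda}$. Changing one pair $(\varepsilon_i,X_i)$ changes $U_A$ by at most 2. By the bounded differences inequality, the maximum over $\mathcal A$ adds at most $\sqrt{2n\log|\mathcal A|}$. □

The next three lemmas supply the lower bounds.

**Lemma 3.** *(Reading the Stored Functions). For the losses (2) and (3), and all $z=(x,\xi)$,*

$$2\phi_{w_j}(z)=f_j(x)+\langle a_j,\xi\rangle+R_j(z),$$

*where $|a_j|\le1$ and $R_j$ is 4-Lipschitz. For (2), $|R_j(z)|\le40|z|^2/(\Delta_jT_j)$. For (3), $|R_j(z)|\le12|z|^2/j$. If $\mu=0$ and $|w_j|\le W$ for all $j$ in a finite set $I$, then*

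$$2\,\mathbb E\,\Gamma^+(W)\ge\mathbb E\max_{j\in I}(P-P_n)f_j-\mathbb E\max_{j\in I}|(P-P_n)R_j|.\tag{8}$$

*Proof.* Take $a_j=v_j$ for (2) and $a_j=-j^{-3}$ for (3), and define $R_j$ by the displayed identity. Then $R_j$ is 4-Lipschitz and $|R_j(z)|\le4|z|$. This proves the stated estimates when $|z|>\Delta_jT_j/10$ and when $|z|>j/3$, respectively.

For (2), let $|z|\le\Delta_jT_j/10$ and put $\lambda=1+\langle v_j,\xi\rangle/T_j\ge0.9$. At $w_j+z$, the functionals with index $j$ take the values

$$\lambda T_j+\langle y,x\rangle-\lambda f_j^*(y)\ge-|z|.$$

A subgradient $y$ of $f_j$ at $x/\lambda$ is admissible, since $f_j^*(y)\le2|x|/\lambda\le T_j$. So the supremum of these values is

$$\lambda T_j+\lambda f_j(x/\lambda)\ge T_j-2|z|.$$

Every functional with another index has absolute value at most $(1-\Delta_j)T_j+2|z|$, and the Euclidean term is at most $(T_j+|z|)/2$. These quantities and $|z|$ are all at most $T_j-2|z|$. Hence $2\phi(w_j+z)=\lambda T_j+\lambda f_j(x/\lambda)$, and (4) gives $|R_j(z)|\le2|z|^2/T_j$.

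For (3), term $j$ exceeds term $i\ne j$ at $w_j$ by $(i^3-j^3)^2/i^3\ge j$. Moving by $z$ changes this difference by at most $3|z|$. So $R_j(z)=0$ when $|z|\le j/3$.

For (8), evaluate the gap at $w_{j^*}$, where $j^*\in I$ maximizes $(P-P_n)f_j$. This index depends only on the $x$-coordinates of the sample. These are independent of the $\xi$-coordinates, so the linear term has expectation zero. □

**Lemma 4.** *(A Hard Family in Fixed Dimension). Let $k\ge4$, $J\ge1$ and $V_J:=(\sum_{j=0}^{J-1}2^{(k-4)j})^{1/2}$. There is $\mathcal G_J\subset\mathcal C_k$ with $|\mathcal G_J|\le3^{2^{kJ}}$ such that, for all $n\ge C2^{kJ}$,*

$$\mathbb E\max_{f\in\mathcal G_J}(P-P_n)f\ge(cV_J-1)/\sqrt n.$$

*Proof.* **The family.** Fix a smooth $b$ supported in $(0,1)^k$ that is odd under $x_1\mapsto1-x_1$ and has average $\beta>0$ on the left half $\{x_1<1/2\}$. Scale it so that $|b|$, $|\nabla b|$, $\|\nabla^2b\|_F$ and the Lipschitz constant of $\nabla^2b$ are at most 1.

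For a dyadic cube $Q\subseteq[0,1]^k$ of side $2^{-j}$ and lowest corner $x_Q$, set $b_Q(x)=4^{-j}b(2^j(x-x_Q))$. Put $\eta_j=2^{(k-4)j/2}/V_J$, so that $\sum_{j<J}\eta_j^2=1$. Let $\mathcal U$ consist of those functions

$$u=\sum_{j<J}\eta_j\sum_{Q\text{ of level }j}\theta_Qb_Q,\qquad\theta_Q\in\{0,\pm1\},$$

for which $\|\nabla^2u\|_F\le3+\sqrt k$ everywhere. They satisfy $|u|\le2$ and $|\nabla u|\le2$.

The function $f_0(x)=\sqrt{1+|x|^2}-1$ is convex, and strongly convex on the cube. So $\mathcal G_J:=\{f_0/2-c_0u:u\in\mathcal U\}$ lies in $\mathcal C_k$ for a small $c_0=c_0(k)\le1/4$. Since $\mathbb E(P-P_n)f_0=0$, it suffices to find a sample-dependent $u\in\mathcal U$ with $\mathbb E(P_n-P)u\ge(cV_J-1)/\sqrt n$.

**Choosing the signs.** Write $P=p\,\mathrm{Unif}([0,1]^k)+(1-p)\nu$ with $p=(2\pi e)^{-k/2}$. Mark the sample points drawn from the uniform component. Let $N_Q$ be the number of marked points in $Q$, and let $I_Q$ be the number in its left half minus the number in its right half.

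Let $\mathcal S_j$ be the σ-field generated by the level-$j$ counts. Given $\mathcal S_j$, the imbalance $I_Q$ of a level-$j$ cube is a sum of $N_Q$ independent signs. Therefore

$$M_j(x):=\sum_{i<j}\eta_i\sum_{Q\text{ of level }i}\operatorname{sign}(I_Q)\,\nabla^2b_Q(x)$$

is a martingale for each $x$, with $\mathbb E\|M_j(x)\|_F^2\le1$. Here $\operatorname{sign}(0)=0$. The function $M_j$ is $2^j$-Lipschitz, so it varies by at most $\sqrt k$ on a level-$j$ cube.

Call a level-$j$ cube *active* if, for every $i\le j$, we have $\|M_i\|_F\le2+\sqrt k$ throughout its level-$i$ ancestor. This event belongs to $\mathcal S_j$. Doob's inequality at the centre of the cube shows that it has probability at least $3/4$.

Take $\theta_Q=\operatorname{sign}(I_Q)$ for active cubes and $\theta_Q=0$ otherwise. If the last active cube containing $x$ has level $j$, then $\nabla^2u(x)=M_{j+1}(x)$, which has norm at most $3+\sqrt k$. Hence $u\in\mathcal U$.

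**The gain.** Let $Q$ have level $j$. If $n\ge(16/p)2^{kJ}$, Chebyshev's inequality gives $N_Q\ge np2^{-kj}/2$ with probability at least $3/4$. Conditioning on $(\mathcal S_j,I_Q)$ and then using Khintchine's inequality, we get

$$\mathbb E\Big[\theta_Q\sum_{i\text{ marked}}b_Q(G_i)\Big]=4^{-j}\beta\,\mathbb E\big[\mathbf 1_{\{Q\text{ active}\}}|I_Q|\big]\ge c\,4^{-j}\sqrt{n2^{-kj}}.$$

Summing over all cubes, the marked points contribute at least $c\sqrt n\sum_j\eta_j2^{(k-4)j/2}=c\sqrt n\,V_J$ to $\mathbb E[nP_nu]$.

Finally, $u$ integrates to zero over the cube, so $Pu=(1-p)\nu u$. Given the marks and the marked points, the other points are i.i.d. from $\nu$. If $N_0$ is the number of marked points, then

$$\Big|\mathbb E\Big[\sum_{i\text{ unmarked}}u(G_i)-nPu\Big]\Big|=\big|\mathbb E[(np-N_0)\,\nu u]\big|\le\sqrt n.\qquad\square$$

**Lemma 5.** *(A Hard Family in High Dimension). For integers $r\ge2$ and $m\ge1$, there is $\mathcal G\subset\mathcal C_{rm}$ with $|\mathcal G|\le5^{m^r}$ such that, for all $n\ge m^r$,*

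$$\mathbb E\max_{f\in\mathcal G}(P-P_n)f\ge c_r\sqrt{m^r/n}.$$

*Proof.* Write $x=(x^1,\dots,x^r)$ with $x^l\in\mathbb R^m$. Define the tensor $Y(x)=x^1\otimes\cdots\otimes x^r/|x|^{r-1}$, with $Y(0)=0$. For a tensor $\Theta$, let $\|\Theta\|$ be the supremum of $\langle\Theta,v^1\otimes\cdots\otimes v^r\rangle$ over unit vectors $v^l$.

If $\|\Theta\|\le1$, the function $\langle\Theta,Y(x)\rangle$ has gradient at most $C_r$ and Hessian at most $C_r/|x|$ in operator norm. It is homogeneous of degree one, so its Hessian annihilates $x$. The Hessian of $|x|$ is $1/|x|$ times the projection onto $x^\perp$. Hence, for small $c_r'>0$,

$$f_\Theta(x):=|x|/2-c_r'\langle\Theta,Y(x)\rangle$$

belongs to $\mathcal C_{rm}$. Convexity along segments through $0$ follows by continuity.

Let $\Theta$ range over a $1/2$-net of the unit ball of $\|\cdot\|$, of size at most $5^{m^r}$. Put $\Xi=\sum_iY(G_i)$. The law of $Y(G)$ is symmetric, since we may change the sign of one block. The net property and Cauchy–Schwarz give

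$$\mathbb E\max_\Theta(P-P_n)f_\Theta\ge\frac{c_r'}{2n}\,\mathbb E\frac{\|\Xi\|_F^2}{\|\Xi\|}\ge\frac{c_r'}{2n}\,\frac{(\mathbb E\|\Xi\|_F)^2}{\mathbb E\|\Xi\|}.\tag{9}$$

By Khintchine's inequality in Hilbert space,

$$\mathbb E\|\Xi\|_F\ge c\sqrt n\,\mathbb E\|Y(G)\|_F\ge c_r\sqrt{nm}.$$

The last step holds because each block has length in $[\sqrt m/2,2\sqrt m]$ with probability bounded below.

For the denominator, fix unit vectors $v^l$ and put $U=\langle Y(G),v^1\otimes\cdots\otimes v^r\rangle$. Then $U$ is symmetric and $|U|\le|g|\alpha$, where

$$g=\langle G^r,v^r\rangle,\qquad\alpha=\prod_{l<r}\frac{|\langle G^l,v^l\rangle|}{|G^l|}.$$

These two variables are independent, $g$ is standard normal, $\alpha\le1$ and $\mathbb E\alpha^2=m^{1-r}$. For $|t|\le1$,

$$\mathbb Ee^{tU}\le\mathbb E\cosh(tg\alpha)=\mathbb Ee^{t^2\alpha^2/2}\le\exp(t^2m^{1-r}).$$

A product of $1/(2r)$-nets of the spheres determines $\|\Xi\|$ within a factor of 2 and has at most $e^{C_rm}$ points. Taking $t=\sqrt{m^r/n}\le1$ gives

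$$\mathbb E\|\Xi\|\le\frac2t\big(C_rm+nt^2m^{1-r}\big)\le C_r'm\sqrt{n/m^r}.$$

Substitute both estimates into (9). □

**Lemma 6.** *(Lipschitz Functions of Small Variance). For each $\eta>0$ there is $\epsilon>0$, independent of the dimension, with the following property. Let $1\le N\le n$, and let $\mathcal G$ contain at most $e^{3N}$ functions that are 1-Lipschitz and have variance at most $\epsilon^2$ under $P$. Then $\mathbb E\max_{f\in\mathcal G}|(P-P_n)f|\le\eta\sqrt{N/n}$.*

*Proof.* Put $U=f(G)-Pf$ and $T=8/\eta$. For $|t|\le T$, Taylor's formula, Cauchy–Schwarz and (T4) give

$$\mathbb Ee^{tU}\le1+\tfrac{t^2}2\,\mathbb E\big[U^2e^{T|U|}\big]\le1+\tfrac{t^2}2\,\epsilon\,\big(\mathbb E[U^2e^{2T|U|}]\big)^{1/2}\le1+K_T\,\epsilon t^2,$$

where $K_T$ depends only on $T$. For $0<t\le T$, the expected maximum is therefore at most $(4N+nK_T\epsilon t^2)/(nt)$. At $t=T\sqrt{N/n}$, this equals $(\eta/2+TK_T\epsilon)\sqrt{N/n}$. Choose $\epsilon=\eta/(2TK_T)$. □

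### A.2 Proof of Theorem 1

By symmetrization,

$$\mathbb E\,\Gamma(W)\le\frac2n\,\mathbb E\sup_{|w|\le W}\Big|\sum_i\varepsilon_i\phi_{w-\mu}(G_i)\Big|.$$

Split the sum according to the shells $\{j-1\le|z|<j\}$, $j\ge1$. Let shell $j$ have probability $p_j$ and contain $n_j$ sample points. Given the shell of each point, the rescaled points $G_i/j$ from shell $j$ are i.i.d. in $B$, with density at most $\kappa_j=j^de^{-(j-1)^2/2}/p_j$.

The function $\psi=\phi(j\,\cdot)/j$ belongs to the same family as $\phi$, and $\phi_w(z)=j\psi_{w/j}(z/j)$. Since $n_j\le n$ and $W/j\le W$, Proposition 2 bounds the contribution of shell $j$ by $Cj\sqrt{\kappa_jn_j}\,\Psi_k(\Lambda(W))$. Using $\mathbb E\sqrt{n_j}\le\sqrt{np_j}$, we obtain

$$\mathbb E\,\Gamma(W)\le\frac{C\Psi_k(\Lambda(W))}{\sqrt n}\sum_{j\ge1}j^{1+d/2}e^{-(j-1)^2/4}.$$

The series converges, which proves the first claim.

The variable $\Gamma(W)$ is $n^{-1/2}$-Lipschitz in $(G_1,\dots,G_n)$. By (T4), it exceeds its mean by more than $\sqrt{2\log(1/\delta)/n}$ with probability at most $\delta$. If $k\le3$, take $W=\infty$.

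If $k\ge4$, apply this for each $j\ge1$ to the set $\{w:\Lambda(|w|)\le3^{j+1}\}$, with failure probability $2^{-j}\delta$. Each such set is a ball or all of $\mathbb R^d$. Given $w$, choose $j$ with $3^j\le\Lambda(|w|)<3^{j+1}$. Then $\Psi_k(3^{j+1})\le2\Psi_k(\Lambda(|w|))$, and the extra confidence term $\sqrt{2j\log2}$ is at most $C\Psi_k(\Lambda(|w|))$. □

### A.3 Proof of Theorem 2

For any nonconstant Lipschitz $\phi$, the Marcinkiewicz–Zygmund inequality at $w=0$ gives

$$\mathbb E\,\Gamma^+(W)\ge\tfrac12\,\mathbb E|(P-P_n)\phi|\ge c_\phi/\sqrt n.\tag{10}$$

If $k\le3$, the Euclidean norm therefore suffices.

Let $k\ge4$ and $m_J=3^{2^{kJ}}$. The index blocks $[m_J,2m_J)$, $J\ge1$, are disjoint. In block $J$, let $f_j$ run through the family $\mathcal G_J$ of Lemma 4, with repetitions if needed. Put $f_j=0$ for all other $j\ge1$.

In case (C), use the loss (3). In case (N), use (2) with

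$$q=2,\qquad v_j=(\cos(1/j),\sin(1/j)),\qquad\Delta_j=\frac1{16j^4},\qquad T_j=j^6.$$

The separation condition holds because the angle between $v_j$ and any other $v_i$ lies in $[1/(2j^2),1]$, where $1-\cos\theta\ge\theta^2/4$.

In both cases, $\phi$ is nonconstant and depends only on $d$. Also $|w_j|=j^6$ and $|R_j(z)|\le640|z|^2/j$. Hence

$$\mathbb E\sup_j|(P-P_n)R_j|\le\Big(\frac1n\sum_jPR_j^2\Big)^{1/2}\le\frac C{\sqrt n}.$$

Suppose that $\Lambda=\Lambda(W)$ exceeds a large constant. Take the largest $J$ for which $(2m_J)^6\le W$ and the condition on $n$ in Lemma 4 holds. Then $2^{kJ}\ge c\Lambda$, so $V_J\ge c\Psi_k(\Lambda)$. Applying (8) to block $J$ gives

$$\mathbb E\,\Gamma^+(W)\ge\big(c\Psi_k(\Lambda)-C\big)/\sqrt n.$$

After enlarging $C$, this also holds for the remaining values of $\Lambda$. A suitable convex combination with (10) removes the term $-C$. □

### A.4 Proof of Theorem 3

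Put $N=d\log W$, so that $1\le N\le n$.

**Part (a).** If $d$ is below a constant $d_0(a)$, then $N\le d^{a+1}$ is bounded in terms of $a$. The Euclidean norm and (10) then suffice. So assume that $d$ is large.

Let $r=2\lceil a\rceil+2$ and $m=\lfloor(N/40)^{1/r}\rfloor$. Then

$$1\le m\le\sqrt d,\qquad c_rN\le m^r\le N/40,\qquad q:=d-rm\ge d/2.$$

The family in Lemma 5 has at most $5^{N/40}\le e^{N/20}$ members.

Put $\Delta=W^{-1/4}$, and take a maximal family of unit vectors in $\mathbb R^q$ with $|\langle v_i,v_j\rangle|\le1-\Delta$ for $i\ne j$. The caps of radius $\sqrt{2\Delta}$ around the points $\pm v_j$ cover the sphere. So there are at least $(C\Delta)^{-(q-1)/2}$ vectors. Since $W\ge d^2$, this exceeds $e^{N/20}$ for large $d$.

Store the family of Lemma 5 in the norm (2), with $T_j=W$ and $\Delta_j=\Delta$. The first term on the right of (8) is at least $c_a'\sqrt{N/n}$. By Lemma 3,

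$$\|R_j\|_{L^2(P)}\le40(d+1)W^{-3/4}\le80/\sqrt d.$$

Apply Lemma 6 to the functions $R_j/4$, with $\eta=c_a'/8$. For large $d$, the second term in (8) is at most $\frac12c_a'\sqrt{N/n}$. This proves (a).

**Part (b).** Take a $1/W$-net of $\{|w|\le W\}$ with at most $(3W^2)^d\le e^{3N}$ points. We have $|\phi(w+z)-\phi(w'+z)|\le|w-w'|$ for every $z\in\mathbb R^d$. By symmetrization and (T2), restricting $w$ to the net costs at most

$$\frac C{\sqrt n}\int_0^{1/W}\sqrt{d\log(6W/s)}\,ds\le\frac CW\sqrt{N/n}.$$

This is at most $\eta\sqrt{N/n}$ when $a$ is large.

Centre the remaining losses under $P$. Take $\epsilon$ from Lemma 6 and let $s=\lceil16/\epsilon^2\rceil$. The Hermite coefficients of a 1-Lipschitz function satisfy $\sum_\alpha|\alpha|\hat f(\alpha)^2=P|\nabla f|^2\le1$. So the part of degree above $s$ has $L^2(P)$ norm at most $\epsilon/4$. The rest of a centred loss lies in the unit ball of a space of dimension at most $(d+1)^s\le d^{2s}$.

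The centred losses can therefore be divided into at most $\exp(C_\epsilon d^{2s})$ groups of $L^2(P)$ diameter at most $\epsilon$. Choose one loss from each group. By (T4), these representatives contribute at most $C_\epsilon'd^s/\sqrt n$. Since $N\ge d^a$ and $d\ge2$, this is at most $\eta\sqrt{N/n}$ once $a$ is large in terms of $\eta$.

The differences between the losses and their representatives are 2-Lipschitz and have variance at most $\epsilon^2$. By Lemma 6, they contribute at most $2\eta\sqrt{N/n}$. The total is at most $4\eta\sqrt{N/n}$, and replacing $\eta$ by $\eta/4$ proves (b). □
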